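\documentclass[12pt]{article}

\usepackage{amsmath, amssymb}
\usepackage[round, authoryear]{natbib}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Exactness for STERGM Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separable temporal exponential-family random graph models (STERGMs) describe networks whose ties form and dissolve in discrete time. The edges dissolution approximation builds a STERGM from a static exponential-family random graph model (ERGM) and a set of target tie durations. \cite{Klumb} proved that two versions of this approximation recover the ERGM and the durations as the time step shrinks, for arbitrary dyad-dependent terms. Their proof treats the STERGM as a perturbation of an auxiliary Markov chain. We observe that the STERGM is itself reversible, at every step size. Its equilibrium distribution can therefore be written down, and convergence to the ERGM can be read from the formula. This gives the full theorem, with the original rate, and uses no auxiliary chain, linear algebra, or compactness. It also removes the connectivity assumption from the cross-sectional result and identifies the leading error term.
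\end{abstract}

\section{Introduction}
\label{sec:introduction}

Exponential-family random graph models (ERGMs) assign a probability to each network on a given node set through a vector of network statistics. Their separable temporal counterparts (STERGMs) specify a Markov chain on networks, with one exponential-family model for the ties that form in a time step and another for the ties that persist \citep{KH}. Definitions are collected in Section \ref{sec:tnc}.

When the data consist of one cross-section and the ages of its ties, a STERGM has to be fitted through its equilibrium. \cite{K} found the equilibrium under dyad independence, noted that no algebraic expression was known in general, and developed a simulation-based estimator. \cite{Carnegie} proposed a cheaper alternative, now called the edges dissolution approximation (EDA): fit an ERGM to the cross-section, and then shift its coefficients according to the observed durations.

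\cite{Klumb} introduced a second, ``new'' EDA for sparse networks, and supplied the theory for both versions under dyad dependence. Their main theorem states that, under suitable assumptions on the constraints, the equilibrium distribution and the tie durations approach their targets as the time step goes to zero. To prove it, they expand the transition matrix to first order, show that the truncated matrix defines a chain with exactly the target behavior, and bound the effect of the remainder on the stationary vector. \cite{Butts} places the limiting process among other continuous-time processes with ERGM equilibria, and cites Klumb et al.\ for the convergence of the discrete-time approximation.

We show that no perturbation argument is needed, because the EDA is a random walk with symmetric weights. Solving such a walk by detailed balance is classical \citep[Chapter 9]{LP}. The same device has been used to show that a chain with small moves nearly preserves a target distribution, by \cite{DSS} for parallel spin dynamics and by \cite{Z} for locally balanced proposals. Those arguments are the closest to ours. Our contribution is the observation that both EDAs have this symmetry for all model terms and constraints, which to our knowledge has not been recorded.

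We state the theorem in Section \ref{sec:overview} and prove it in Sections \ref{sec:cross} and \ref{sec:dur}. Section \ref{sec:limit} covers the companion result on the continuous-time limit. In Section \ref{sec:discussion} we compare the proofs and draw some consequences from the equilibrium formula.

\section{Materials and Methods}
\label{sec:methods}

\subsection{Detailed Balance}
\label{sec:db}

The proof of the theorem relies on one textbook fact \citep[Chapter 1]{LP}. Let $P$ be an irreducible transition matrix on a finite set, and let $\mu$ be a positive function such that $\mu(x)P_{xy}$ is symmetric in $x$ and $y$. Then $\mu$, normalized to sum to one, is the unique stationary distribution of $P$.

\subsection{Terminology, Notation, and Conventions}
\label{sec:tnc}

Our setting is that of \cite{Klumb}. Fix a finite node set. A \emph{dyad} is a possible edge, directed or undirected, and a \emph{network} is a set of dyads. The \emph{constraints} single out a nonempty collection of \emph{valid} networks, and the letters $x,y,z$ always range over this collection. A dyad is \emph{free} if it belongs to some valid networks but not to all of them. We write $x \Delta y$ for the symmetric difference.

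An ERGM with real statistics $g$ and coefficients $\theta$ gives each network $u$ the positive weight
$$ \pi(u) = \frac{\exp(\theta \cdot g(u))}{\sum_z \exp(\theta \cdot g(z))}. $$
Thus $\pi$ is a probability distribution on the valid networks, and $\pi(x \cup y)$ is defined even when $x \cup y$ is not valid. We make no assumption about $g$.

A STERGM moves from $x$ to $y$ with probability proportional to
$$ \exp\big(\theta^+ \cdot g^+(x \cup y) + \theta^- \cdot g^-(x \cap y)\big). $$
Given an ERGM and a target duration $D_d > 1$ for each dyad $d$,\footnote{Klumb et al.\ sort the dyads into types and give each type a target. Our $D_d$ is the target for the type of $d$.} the EDA is the STERGM with
$$ \theta^+ \cdot g^+(u) = \theta \cdot g(u) - \sum_{d \in u} \log(D_d - \alpha), \qquad \theta^- \cdot g^-(u) = \sum_{d \in u} \log(D_d - 1). $$
Here $\alpha = 1$ gives the old EDA and $\alpha = 0$ gives the new one. Dividing each transition weight by the weight for staying at $x$, we obtain the transition matrix $T_{xy} = w_{xy}/C_x$, where
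\begin{equation} \label{eqw}
w_{xy} = \frac{\pi(x \cup y)}{\pi(x)} \prod_{d \in y \setminus x} \frac{1}{D_d - \alpha} \prod_{d \in x \setminus y} \frac{1}{D_d - 1}, \qquad C_x = \sum_y w_{xy}.
\end{equation}
Every entry of $T$ is positive, so $T$ is irreducible under any constraints. We denote its stationary distribution by $\sigma$.

For a chain $X_0, X_1, \dots$ started at a valid network containing $d$, the \emph{duration} of $d$ is $\tau_d = \min\{n : d \notin X_n\}$. Our bounds hold for every such starting network. By the Markov property, they apply in particular to the lifetime of each newly formed edge.

\section{Results}
\label{sec:results}

\subsection{General Setup and Notation}
\label{sec:setup}

Fix positive durations $D_{0,d}$ in some unit of real time, and let one step last $1/\lambda$ units, so that $D_d = \lambda D_{0,d}$. We take $\lambda$ sufficiently large throughout, and $\Ord$ refers to $\lambda \to \infty$ with the model fixed. There are finitely many networks and dyads, so implied constants are uniform over them. In \eqref{eqw}, each dyad of $x \Delta y$ contributes one factor of order $1/\lambda$, and $w_{xx} = 1$. Hence
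\begin{equation} \label{eqorder}
w_{xy} = \Ord(1/\lambda^{|x \Delta y|}), \qquad C_x = 1 + \Ord(1/\lambda).
\end{equation}

\cite{Klumb} work with two assumptions on the constraints:
\begin{enumerate}
\item[(i)] the valid networks are connected under changes of one dyad at a time;
\item[(ii)] deleting a free edge from a valid network always leaves a valid network.
\end{enumerate}

\subsection{Overview of Results}
\label{sec:overview}

We prove the following theorem for both the old and the new EDA.
\begin{enumerate}
\item[(A)] \emph{Cross-sectional exactness.} Under arbitrary constraints,
$$ \sigma(x) = \pi(x)\big(1 + \Ord(1/\lambda)\big) \quad \text{for every valid } x. $$
\item[(B)] \emph{Durational exactness.} Assume (ii). There is a constant $K$ such that, with $\epsilon = K/\lambda$ and $\lambda$ large, every free edge $d$ satisfies
$$ (1 - \epsilon) D_d \leq \E\,\tau_d \leq (1 + \epsilon) D_d. $$
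Moreover, the distribution function of $\tau_d$ lies between those of the geometric distributions with means $(1 - \epsilon)D_d$ and $(1 + \epsilon)D_d$.
\end{enumerate}
The theorem of Klumb et al.\ is (A) under assumption (i), together with (B) for each fixed $\epsilon \in (0,1)$.

\subsection{The Exact Equilibrium and Cross-Sectional Exactness}
\label{sec:cross}

For a network $u$, put
$$ r(u) = \prod_{d \in u} \frac{D_d - 1}{D_d - \alpha}, $$
which is simply $1$ for the old EDA. Multiply $w_{xy}$ by $\pi(x) r(x)$. The factors of $r(x)$ with $d \in x \setminus y$ change each $D_d - 1$ in \eqref{eqw} into $D_d - \alpha$, and the remaining factors make up $r(x \cap y)$. Therefore
\begin{equation} \label{eqsym}
\pi(x)\, r(x)\, C_x \cdot T_{xy} = \pi(x \cup y)\, r(x \cap y) \prod_{d \in x \Delta y} \frac{1}{D_d - \alpha}.
\end{equation}
The right side is symmetric in $x$ and $y$. By detailed balance,
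\begin{equation} \label{eqsigma}
\sigma(x) = \frac{\pi(x)\, r(x)\, C_x}{\sum_z \pi(z)\, r(z)\, C_z}.
\end{equation}
Each $r(z)$ and each $C_z$ is $1 + \Ord(1/\lambda)$, and $\sum_z \pi(z) = 1$. This proves (A).

\subsection{Durational Exactness}
\label{sec:dur}

Let $d$ be a free edge of $x$, and let $H_d(x) = \sum_{y \not\ni d} T_{xy}$ be the probability that it dissolves in the next step. By (ii), this sum includes $y = x \setminus \{d\}$, for which $w_{xy} = 1/(D_d - 1)$. Every other $y$ in the sum has $|x \Delta y| \geq 2$. So \eqref{eqorder} gives
$$ H_d(x) = \frac{1}{C_x}\left(\frac{1}{D_d - 1} + \Ord(1/\lambda^2)\right) = \frac{1 + \Ord(1/\lambda)}{D_d}. $$
Thus there is a constant $K$ such that, with $\epsilon = K/\lambda$ and $\lambda$ large,
$$ 1 < (1 - \epsilon) D_d \leq 1/H_d(x) \leq (1 + \epsilon) D_d $$
for all such $d$ and $x$. Given the history up to a time $n < \tau_d$, the edge survives one more step with probability $1 - H_d(X_n)$. By induction on $n$,
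$$ \left(1 - \frac{1}{(1 - \epsilon) D_d}\right)^n \leq \Pr(\tau_d > n) \leq \left(1 - \frac{1}{(1 + \epsilon) D_d}\right)^n. $$
These are the two geometric tails, and summing over $n \geq 0$ gives the bounds on $\E\,\tau_d$. This proves (B) and completes the proof of the theorem.

\subsection{The Infinitesimal and Continuous-Time EDAs}
\label{sec:limit}

Klumb et al.\ also show that two limiting processes meet the targets exactly. We did not need these processes above, but we include their short argument for completeness. Set
$$ A_{xy} = \frac{\pi(x \cup y)}{\pi(x)\, D_{0,d}} \quad \text{if } x \Delta y = \{d\}, $$
let the other off-diagonal entries be zero, and choose the diagonal so that the rows sum to zero. For large $\lambda$, the matrix $R = I + A/\lambda$ is stochastic, and defines their infinitesimal time EDA.

We have $T = R + \Ord(1/\lambda^2)$, off the diagonal by \eqref{eqw} and \eqref{eqorder}, and on the diagonal by taking row sums. The stochastic matrices $T$ and $e^{A/\lambda}$ therefore differ by $\Ord(1/\lambda^2)$, and by telescoping their $n$th powers differ by $\Ord(n/\lambda^2)$. Hence $T^{\lfloor \lambda t \rfloor} \to e^{tA}$ for each $t \geq 0$, so the continuous-time limit has rate matrix $A$.

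Both processes have the stationarity equation $\mu A = 0$. Since $\pi(x) A_{xy}$ is symmetric, $\pi$ solves it. Under (i), $R$ is irreducible, so $\pi$ is the only stationary distribution of either process. Under (ii), exactly one possible move removes a given free edge $d$ from a network containing it. Whatever that network is, the move has probability $1/D_d$ under $R$ and rate $1/D_{0,d}$ under $A$. The duration is thus geometric with mean $D_d$ under $R$, and exponential with mean $D_{0,d}$ in continuous time.

\section{Discussion}
\label{sec:discussion}

Asymptotic exactness follows from the order estimate \eqref{eqorder} and the identity \eqref{eqsym}. The remarks below are not needed for the proof.

\subsection{Comparison with Perturbation Arguments}

The simplification is in part (A), which accounts for most of the original proof. That proof constructs $R$, finds its equilibrium, and deduces that the left kernel of $A$ is one-dimensional. It then uses compactness to bound $A$ below on the orthogonal complement of the kernel, and estimates the two components of $\sigma - \pi$ separately. Identity \eqref{eqsym} replaces all of these steps. In part (B), the comparison with geometric distributions is that of Klumb et al.; we have only computed the hazard directly from $T$.

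The perturbation argument can itself be shortened, in a standard way, if one gives up the rate. Because $\sigma \cdot \lambda(T - I) = 0$ and $\lambda(T - I) \to A$, every limit point of $\sigma$ is a probability vector in the left kernel of $A$. A one-dimensional kernel contains at most one such vector, so $\sigma$ converges by compactness.\footnote{With $(F(t) - I)/t$ in place of $\lambda(T - I)$, this also proves the abstract statement in a footnote of \cite{Klumb}: if $F(t)$ are stochastic matrices on a finite set, $F(0) = I$, and the right derivative $F'(0)$ has a one-dimensional left kernel, then any choice of stationary distributions of $F(t)$ converges as $t \downarrow 0$ to the unique probability vector in that kernel.} This route still requires the expansion of $T$, detailed balance for $A$, and assumption (i). Checking detailed balance for $T$ instead takes the same effort as checking it for $A$, and finishes the proof with the rate included.

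\subsection{The Role of the Constraints}

Suppose that the constraints fix the number of edges and allow at least two networks. Then no two valid networks differ in a single dyad, so (i) fails and $A = 0$. The first-order expansion says nothing about the equilibrium in this case, yet (A) holds. The same example shows that (ii) cannot simply be omitted from (B): every hazard $H_d(x)$ is $\Ord(1/\lambda^2)$, so mean durations are at least of order $\lambda^2$.

\subsection{Leading Order Errors of the Old and New EDAs}

Assume (ii), and suppose for simplicity that all dyads share one target $D$. Let $m(x)$ be the number of free edges in $x$, and let $a(x)$ be the sum of $\pi(y)/\pi(x)$ over the valid $y$ obtained by adding one edge to $x$. Up to errors $\Ord(1/D^2)$, we have $C_x = 1 + (a(x) + m(x))/D$ and $r(x) = 1 - (1 - \alpha)|x|/D$. Since $|x| - m(x)$ is constant, \eqref{eqsigma} gives, for any network statistic $f$,
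$$ \E_\sigma f - \E_\pi f = \frac{\mathrm{Cov}_\pi(f,\, a + \alpha m)}{D} + \Ord(1/D^2). $$
The leading error of either EDA is thus a covariance under the static model.

Now take $f = m$. By (ii), each valid $y$ arises by adding one edge to exactly $m(y)$ valid networks, each of which has $m(y) - 1$ free edges. It follows that $\E_\pi a = \E_\pi m$ and $\E_\pi[ma] = \E_\pi[m(m - 1)]$, and so
$$ \E_\sigma m - \E_\pi m = \frac{(1 + \alpha)\mathrm{Var}_\pi\, m - \E_\pi m}{D} + \Ord(1/D^2). $$
The numerator is smaller in absolute value for the new EDA exactly when $\mathrm{Var}_\pi\, m > \frac{2}{3}\E_\pi m$. For a single free dyad with edge probability $p$, the condition reads $p < 1/3$, which is the long-duration threshold that Klumb et al.\ found under dyad independence. In that case the numerators are $p(1 - 2p)$ for the old EDA and $-p^2$ for the new, so the rate in (A) cannot be improved in general.

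\subsection{Outlook}

As in the original theorem, our constants depend on the model and on the number of nodes. Formula \eqref{eqsigma} reduces the problem of bounds for growing networks to the fluctuations of $r(x) C_x$ under the ERGM. \cite{DSS} solve the corresponding problem for weakly dependent spin systems, and their methods may carry over.

\end{document}
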